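# Two Test Functions Suffice: A Short Proof of Finite-Sample Recovery for CARE-Tensor

Claude

*Autonomous unpublished manuscript*

## Abstract

CARE (Zhao et al., 2026) aggregates LLM judges by estimating a mixture over latent quality and confounder states. Its main guarantee is a sample-complexity bound for the means and weights of this mixture, and the existing proof invokes the perturbation theory of the tensor power method. We give a short, self-contained proof. Evaluating a fitted mixture on one product of three affine functions locates its means, and a second product determines its weights. The resulting rates improve on the original ones and require neither Gaussian noise nor orthogonal factors. The printed statement needs two repairs, and we prove that both are unavoidable. Its constants must depend on the size of the signal and the noise, and its estimator must use more than the third cross-moment.

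## 1 Introduction

LLM judges tend to make the same mistakes, because they respond to shared confounders such as length or style. Zhao et al. (2026) address this by splitting the judges into three groups that are independent given a binary quality variable and a binary confounder. They then recover the four latent states from a third-order moment. We take their sample-complexity theorem for this procedure (Theorem 4.3, restated as Theorem D.9) as the main theorem. Their separate result for the fully Gaussian model is not our subject.

The difficult step is *stability*: mixtures with nearly equal moments should have nearly equal parameters. Existing arguments obtain stability by analyzing power iteration with deflation, by perturbing a simultaneous diagonalization, or by making Kruskal's theorem quantitative. We obtain it from two evaluations:

- **The first test function** vanishes at all four fitted means and at three of the true means. Its remaining value measures the error in one mean.
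- **The second test function** equals one at a single true mean and zero at the others. It measures the weight of that state and shows that no state is missed.

**Scope.** Read literally, the original theorem is false (Proposition 4.5), so we do not prove it verbatim. We prove its sample-size condition and both of its error bounds with explicit model-dependent constants. Our estimator replaces the tensor power step by a moment fit. We make no claim about power iteration itself.

**Summary of Contributions.**

1. We prove stability for three-view mixtures using only a dimension count and the triangle inequality (Proposition 4.1).
2. We deduce the recovery guarantee, with $p+\log(1/\varepsilon)$ in place of $p\log(p/\varepsilon)$ and $\pi_{\min}^{-1}$ in place of $\pi_{\min}^{-2}$ (Theorem 4.2 and Corollary 4.3).
3. We show that the same rates are attainable in polynomial time (Proposition 4.4), and that both repairs to the statement are necessary (Proposition 4.5).

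The entire proof of the recovery theorem is in Appendices A.1 and A.2.

## 2 Background and Overview

**The CARE-Tensor guarantee.** Each item receives $p$ judge scores $J=(X_1,X_2,X_3)$, divided into three *views*. We index the four values of the latent pair $(Q,C)$ by $r\in[4]$. State $r$ has probability $\pi_r$ and mean $\mu_r=(\mu_r^{(1)},\mu_r^{(2)},\mu_r^{(3)})$. Given the state, the views are independent Gaussians with covariance of operator norm $\sigma_{\max}^2$. CARE-Tensor decomposes the empirical version $\hat T$ of

$$
T=\mathbb E[X_1\otimes X_2\otimes X_3]=\sum_{r}\pi_r\,\mu_r^{(1)}\otimes\mu_r^{(2)}\otimes\mu_r^{(3)} .
$$

Let $\delta$ be the spectral gap of $T$. The original claim is that, for universal constants $C_1,C_2$, the condition

$$
n\ \ge\ C_1\frac{\sigma_{\max}^6}{\delta^2\pi_{\min}^2}\,p\log(p/\varepsilon) \tag{1}
$$

on the number of i.i.d. items implies, with probability at least $1-\varepsilon$ and up to relabeling the states,

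$$
\max_r\|\hat\mu_r-\mu_r\|\le C_1\frac{\sigma_{\max}^3}{\delta}\sqrt{\frac{p\log(p/\varepsilon)}{n}},
\qquad
\max_r|\hat\pi_r-\pi_r|\le C_2\sqrt{\frac{p\log(p/\varepsilon)}{n}} . \tag{2}
$$

**The existing argument.** Zhao et al. bound $\|\hat T-T\|_{\rm op}$ and then apply Theorem 5.1 of Anandkumar et al. (2014). Their argument implicitly uses a normalization. The concentration step treats the means as no larger than the noise, and the cited theorem concerns orthonormal factors. The weight bound is derived with a factor $\sigma_{\max}^3$ and a conditioning constant, which are then absorbed into $C_2$. We keep these quantities visible.

The concentration step also treats a product of three Gaussians as sub-exponential, which it is not. Empirical third moments carry an additional operator-norm error of order $p^{3/2}/n$ (see Tang et al., 2026, Section 3.2). We avoid this term by using medians of block averages.

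## 3 Recovery by Fitting Product Tests

### 3.1 Framework Setup

**Assumption 3.1 (Model and identifiability).**

- **(A1)** Given state $r$, the views $X_\ell\in\mathbb R^{p_\ell}$ are independent. They have means $\mu_r^{(\ell)}$ and covariances of operator norm at most $\sigma_{\max}^2$.
- **(A2)** We have $\pi_{\min}=\min_r\pi_r>0$, and within each view the four means are linearly independent.
- **(A3)** The partition of the judges into views is known.

These conditions follow from Assumption D.8 of Zhao et al. In particular, the theorem they invoke needs factors that are orthonormal, directly or after whitening, and hence linearly independent. Note that (A2) forces $p\ge12$.

**The gap.** Define

$$
d_{r\ell}=\operatorname{dist}\!\big(\mu_r^{(\ell)},\ \operatorname{span}\{\mu_j^{(\ell)}:j\ne r\}\big),\qquad
\lambda_r=\pi_r\,d_{r1}d_{r2}d_{r3},\qquad
\delta=\min_r\lambda_r .
$$

Zhao et al. specify their gap only by reference to Anandkumar et al. (2014), where the admissible perturbation is governed by the smallest coefficient of an orthonormal decomposition. For orthogonal means those coefficients are exactly the $\lambda_r$, so the definitions agree. Including the spacings between the $\lambda_r$ in the gap would only decrease it and weaken the claim.

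**The scale.** Put $b=\max_{r,\ell}\|\mu_r^{(\ell)}\|$, and let $R\ge\max\{b,\sigma_{\max}\}$. Dividing the scores by $R$ reduces to the case $R=1$.

**Product tests.** An affine function $f(x)=\alpha+\langle v,x\rangle$ has norm $\|f\|=(\alpha^2+\|v\|^2)^{1/2}$. A *product test* is a function $F(x_1,x_2,x_3)=f_1(x_1)f_2(x_2)f_3(x_3)$ with each $f_\ell$ affine.

A *candidate* $\theta=(\pi_r,\mu_r)_{r\in[4]}$ consists of a probability vector and means with all $\|\mu_r^{(\ell)}\|\le1$. We write

$$
\theta[F]=\sum_r\pi_rF(\mu_r),\qquad
D(\theta,\hat\theta)=\sup_{\|f_1\|=\|f_2\|=\|f_3\|=1}\big|\theta[F]-\hat\theta[F]\big| .
$$

By (A1), the true parameters satisfy $\theta[F]=\mathbb E F(J)$. The quantity $D$ is the operator-norm distance between the two moment tensors after a constant coordinate is appended to each view. This coordinate fixes the signs and scales that $T$ leaves undetermined.

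### 3.2 Algorithm

**Algorithm 1.** *Input:* $n$ score vectors, the partition, $R$, and $\varepsilon$.

1. Divide the scores by $R$.
2. For each $\ell$, fix a $1/6$-net of the unit-norm affine functions on $\mathbb R^{p_\ell}$. The volume bound gives one of size at most $13^{p_\ell+1}$. Let $\mathcal F$ be the set of product tests with factors in these nets.
3. Form $m=\lceil8\log(13^{p+3}/\varepsilon)\rceil$ disjoint blocks of $N=\lfloor n/m\rfloor$ items. For $F\in\mathcal F$, let $\operatorname{med}(F)$ be a median of the block averages of $F(J)$.
4. With $t=\sqrt{108/N}$, choose any candidate $\hat\theta$ satisfying
$$
\max_{F\in\mathcal F}\big|\hat\theta[F]-\operatorname{med}(F)\big|\le2t . \tag{3}
$$
If there is none, choose an arbitrary candidate. Return $\hat\theta$ with its means multiplied by $R$.

The analysis uses only (3), so it applies to any solver whose output passes this check.

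## 4 Theoretical Analysis

We first state the deterministic stability result and the sample complexity that follows from it. We then turn to computation and to the limits of the printed statement. Proofs are in Appendix A.

**Notation and setup.** The letter $K$ denotes a sufficiently large universal constant, and $\lesssim$ hides universal constants. For $0<\varepsilon<1$, set

$$
\Delta=\sqrt{\frac{p+\log(1/\varepsilon)}{n}} .
$$

The stability result places no rank or separation condition on the fitted mixture.

**Proposition 4.1 (Stability).** *Let $\theta,\hat\theta$ be candidates, with $\theta$ satisfying (A2). Suppose that $\eta:=D(\theta,\hat\theta)\le\delta\sqrt{\pi_{\min}}/16$, and put $\beta_r=8\eta/\lambda_r$. After relabeling $\hat\theta$, for all $r$ and $\ell$,*

$$
\|\hat\mu_r^{(\ell)}-\mu_r^{(\ell)}\|\le\beta_r\,d_{r\ell},\qquad
|\hat\pi_r-\pi_r|\le11\beta_r\,\pi_r .
$$

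Algorithm 1 achieves $\eta\lesssim\Delta$ with high probability, which gives the recovery theorem.

**Theorem 4.2 (Sample complexity).** *Under Assumption 3.1, suppose that*

$$
n\ \ge\ K\frac{R^6}{\delta^2\pi_{\min}}\big(p+\log(1/\varepsilon)\big). \tag{4}
$$

*With probability at least $1-\varepsilon$, the output of Algorithm 1 satisfies, after relabeling and for all $r$ and $\ell$,*

$$
\|\hat\mu_r^{(\ell)}-\mu_r^{(\ell)}\|\le K\,d_{r\ell}\,\frac{R^3}{\lambda_r}\,\Delta,\qquad
|\hat\pi_r-\pi_r|\le K\,\pi_r\,\frac{R^3}{\lambda_r}\,\Delta . \tag{5}
$$

**Corollary 4.3 (The original bounds).** *Under Assumption 3.1, take $R=\max\{b,\sigma_{\max}\}$. Put $\rho=R/\sigma_{\max}$ and $\kappa=\max_r(d_{r1}d_{r2}d_{r3})^{-1}$. For Algorithm 1, condition (1) implies (2) with probability at least $1-\varepsilon$, where*

$$
C_1=K\max\{\rho^6,\ b\rho^3\},\qquad C_2=K\kappa R^3 .
$$

In particular, $C_1$ is universal whenever $b\le\min\{1,\sigma_{\max}\}$. For orthonormal means with $\sigma_{\max}\ge1$, the normalization implicit in the original argument, we get $C_1=K$ and $C_2=K\sigma_{\max}^3$. These match the constants that argument reaches before its final absorption.

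Algorithm 1 uses exponentially many tests. A preliminary projection removes this cost.

**Proposition 4.4 (Polynomial time).** *If the views are also conditionally Gaussian, the conclusion of Theorem 4.2 holds for an estimator that uses three singular value decompositions and $\operatorname{poly}(n,p)$ further arithmetic operations.*

The exponent is large, so this is not a proposal for a practical implementation.

Finally, the two repairs are forced even for orthogonal means and spherical Gaussian noise.

**Proposition 4.5 (Limits of the printed statement).** *Consider the Gaussian model with $p_\ell=4$, covariance $\sigma^2I$, weights $\pi_r=r/10$, and means $\mu_r^{(\ell)}=b\,e_r$, where $e_r$ is the $r$-th standard basis vector.*

*(a) Suppose an estimator satisfies the guarantee (1)–(2) with $\varepsilon=1/4$ for this model and all nearby models with orthogonal means. Then*

$$
C_1\gtrsim b^3/\sigma^2,\qquad C_2\gtrsim\big(e^{6b^2/\sigma^2}-1\big)^{-1/2}.
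$$

*Hence neither constant can be universal.*

*(b) For every $n$, any estimator that sees only $\hat T$ has error at least $b$ in the means with probability at least $1/2$. This happens either in this model or in the model obtained by negating $X_1$ and $X_2$.*

Part (b) applies to Algorithm 2 of Zhao et al. Once the partition is fixed, that algorithm computes its means from $\hat T$, and its later steps only relabel them.

## 5 Related Work

**Stability of tensor decompositions.** Anandkumar et al. (2012) estimate multi-view mixtures by simultaneous diagonalization in a random direction, and Anandkumar et al. (2014) analyze power iteration with restarts and deflation. The closest results to Proposition 4.1 are two that do not depend on an algorithm. Bhaskara et al. (2014) prove a robust Kruskal theorem, which permits linearly dependent factors but has polynomial losses in the dimension. Auddy and Yuan (2022) obtain dimension-free errors of order $\eta/\lambda_r$ for orthogonal and nearly orthogonal decompositions. Proposition 4.1 has errors of the same form for four linearly independent components, and **its proof uses no eigenvalue perturbation, iteration, or permutation lemma**.

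**Sources of the ingredients.** Contracting a tensor with a vector that annihilates chosen factors is a classical device in uniqueness proofs (Kruskal, 1977; Rhodes, 2010). Testing mixing measures against polynomials that vanish at their atoms is standard in moment comparison (Wu and Yang, 2020). Fixing the scale through lower-order moments appears in Anandkumar et al. (2012). The median-of-means and net argument is standard (Lugosi and Mendelson, 2019), and projecting before an exhaustive search follows Bhaskara et al. (2014). Our contribution is the choice of the two tests in Appendix A.1, which turns these ideas into a short quantitative proof.

## 6 Conclusion

Finite-sample recovery in the CARE mixture model follows from two product tests and a median-of-means bound. The argument **(i)** gives the original rates with improved dependence on the confidence level and the smallest weight, **(ii)** needs only bounded conditional covariances, so it also covers binary judges, and **(iii)** makes explicit the scale dependence that the printed constants omit.

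## Appendix A: Proofs

Appendices A.1 and A.2 prove the recovery theorem. Appendices A.3 and A.4 prove the two supplementary propositions.

Throughout, $\phi_{r\ell}(x)=\langle w_{r\ell},x\rangle/d_{r\ell}^2$, where $w_{r\ell}$ is the component of $\mu_r^{(\ell)}$ orthogonal to the other three means of view $\ell$. Thus

$$
\phi_{r\ell}(\mu_j^{(\ell)})=\mathbf 1\{j=r\},\qquad \|\phi_{r\ell}\|=1/d_{r\ell}.
$$

### A.1 Proof of Proposition 4.1

The hypothesis gives $\beta_r\le\sqrt{\pi_{\min}}/2\le1/4$ for every $r$.

**Step 1: Every fitted mean is close to a true mean.** Fix a fitted index $s$. Three homogeneous linear equations in four unknowns have a nonzero solution. So there is $c\ne0$ such that $f=\sum_jc_j\phi_{j1}$ vanishes at the three points $\hat\mu_j^{(1)}$ with $j\ne s$.

Choose $r$ to maximize $|c_r|/d_{r1}$, and rescale so that $c_r=1$. Then $f(\mu_r^{(1)})=1$ and $\|f\|\le4/d_{r1}$. For a unit vector $z$, consider the test

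$$
F(x_1,x_2,x_3)=f(x_1)\,\phi_{r2}(x_2)\,\langle z,\ x_3-\hat\mu_s^{(3)}\rangle .
$$

The first factor vanishes at every fitted mean other than $\hat\mu_s$, and the third vanishes at $\hat\mu_s$. Hence $\hat\theta[F]=0$. The second factor vanishes at every true mean other than $\mu_r$, so

$$
\theta[F]=\pi_r\langle z,\ \mu_r^{(3)}-\hat\mu_s^{(3)}\rangle .
$$

The third factor has norm at most $\sqrt2$. Maximizing over $z$ gives

$$
\|\hat\mu_s^{(3)}-\mu_r^{(3)}\|\le\frac{4\sqrt2\,\eta}{\pi_rd_{r1}d_{r2}}\le\beta_rd_{r3}.
$$

Exchanging views 2 and 3, with the same $f$ and $r$, gives the corresponding bound in view 2.

Now repeat the argument with $f$ constructed in view 2. This gives an index $r'$ for which the bounds hold in views 1 and 3. If $r'\ne r$, then

$$
\max\{d_{r3},d_{r'3}\}\le\|\mu_r^{(3)}-\mu_{r'}^{(3)}\|\le\tfrac14(d_{r3}+d_{r'3}),
$$

which is impossible. Thus each $s$ has an index $r=\tau(s)$ such that

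$$
\|\hat\mu_s^{(\ell)}-\mu_r^{(\ell)}\|\le\beta_rd_{r\ell}\qquad(\ell=1,2,3). \tag{6}
$$

**Step 2: Every true state is found, with nearly its true weight.** Fix $r$, and consider the test

$$
P(x_1,x_2,x_3)=\phi_{r1}(x_1)\,\phi_{r2}(x_2)\,\phi_{r3}(x_3).
$$

We have $\theta[P]=\pi_r$, so

$$
|\hat\theta[P]-\pi_r|\le\frac{\eta}{d_{r1}d_{r2}d_{r3}}=\frac{\pi_r\beta_r}{8}.
$$

If $\tau(s)=j\ne r$, then (6) and the identity $\beta_j\lambda_j=\beta_r\lambda_r$ give

$$
|P(\hat\mu_s)|\le\prod_{\ell=1}^3\frac{\beta_jd_{j\ell}}{d_{r\ell}}
=\pi_r\beta_r\,\frac{\beta_j^2}{\pi_j}\le\frac{\pi_r\beta_r}{4}.
$$

The fitted weights are nonnegative and sum to one. Therefore

$$
\Big|\sum_{s:\,\tau(s)=r}\hat\pi_sP(\hat\mu_s)-\pi_r\Big|\le\tfrac38\pi_r\beta_r<\pi_r . \tag{7}
$$

The sum in (7) cannot be empty. So $\tau:[4]\to[4]$ is onto, and hence a bijection. Relabel $\hat\theta$ so that $\tau$ is the identity. Then (6) is the claimed bound on the means.

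By (6), each factor of $P(\hat\mu_r)$ is within $\beta_r\le1/4$ of one. Thus $P(\hat\mu_r)\ge27/64$ and $|P(\hat\mu_r)-1|\le4\beta_r$. Combining this with (7),

$$
|\hat\pi_r-\pi_r|\le\tfrac{64}{27}\big(\tfrac38+4\big)\beta_r\pi_r\le11\beta_r\pi_r .\qquad\blacksquare
$$

### A.2 Proofs of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.** Rescale so that $R=1$. Then $\delta\le1$, so (4) ensures $n\ge m$, and consequently $t\lesssim\Delta$.

For a unit-norm affine function $f$,

$$
\mathbb E\big[f(X_\ell)^2\mid r\big]\le f(\mu_r^{(\ell)})^2+1\le3 .
$$

By conditional independence, each $F\in\mathcal F$ has $\mathbb EF(J)=\theta[F]$ and variance at most $27$. By Chebyshev's inequality, a block average misses $\theta[F]$ by more than $t$ with probability at most $27/(Nt^2)=1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $e^{-m/8}$. Since $|\mathcal F|\le13^{p+3}$, with probability at least $1-\varepsilon$,

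$$
\max_{F\in\mathcal F}\big|\operatorname{med}(F)-\theta[F]\big|\le t . \tag{8}
$$

On this event $\theta$ satisfies (3), so the output $\hat\theta$ does too. Hence $|\hat\theta[F]-\theta[F]|\le3t$ for all $F\in\mathcal F$.

Let $\eta=D(\theta,\hat\theta)$. In any product test with unit-norm factors, replace the factors one at a time by nearest net points. Each replacement changes $\hat\theta[F]-\theta[F]$ by at most $\eta/6$. It follows that $\eta\le3t+\eta/2$, and so $\eta\le6t\lesssim\Delta$.

Condition (4) now gives $\eta\le\delta\sqrt{\pi_{\min}}/16$. Apply Proposition 4.1 and undo the rescaling, which had divided lengths by $R$ and each $\lambda_r$ by $R^3$. This gives (5). $\blacksquare$

**Proof of Corollary 4.3.** Since $p\ge12$, we have $p+\log(1/\varepsilon)\le p\log(p/\varepsilon)$. Thus (1) with $C_1\ge K\rho^6$ implies (4). In (5), use $d_{r\ell}\le b$, $\lambda_r\ge\delta$, and $\pi_r/\lambda_r\le\kappa$. Concatenating the three views costs a factor $\sqrt3$. $\blacksquare$

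### A.3 Proof of Proposition 4.4

Rescale so that $R=1$, and split the sample in half. Let $\hat G$ be the average of $JJ^\top$ over the first half, and let $G=\mathbb E[JJ^\top]$.

We use the standard second-moment bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40). It states that if all unit-direction marginals of $J\in\mathbb R^p$ have sub-Gaussian norm $O(1)$, then $\|\hat G-G\|_{\rm op}\lesssim\max\{\Delta,\Delta^2\}$ with probability at least $1-\varepsilon/2$. The hypothesis holds because the means and covariances are bounded. On this event, (4) gives

$$
\zeta:=\|\hat G-G\|_{\rm op}\lesssim\Delta,\qquad \zeta\le\delta/16 .
$$

**Step 1: Project each view to four dimensions.** The block $G_{12}=\sum_r\pi_r\mu_r^{(1)}\mu_r^{(2)\top}$ has rank four. Let $\Pi_1$ project onto the top four left singular vectors of $\hat G_{12}$. The fifth singular value of $\hat G_{12}$, if there is one, is at most $\zeta$. Hence $\|(I-\Pi_1)G_{12}\|_{\rm op}\le2\zeta$.

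Apply this matrix to the vector representing $\phi_{r2}$. Since $d_{r3}\le1$,

$$
\|(I-\Pi_1)\mu_r^{(1)}\|\le\frac{2\zeta}{\pi_rd_{r2}}\le\frac{2\zeta\,d_{r1}}{\lambda_r}. \tag{9}
$$

Every $x=\sum_rc_r\mu_r^{(1)}$ has $|c_r|=|\phi_{r1}(x)|\le\|x\|/d_{r1}$. So (9) gives

$$
\|(I-\Pi_1)x\|\le8\zeta\|x\|/\delta\le\|x\|/2 .
$$

Projection therefore changes each $d_{r1}$ by a factor in $[1/2,1]$. Construct $\Pi_2$ and $\Pi_3$ in the same way. Each $\lambda_r$ then changes by a factor in $[1/8,1]$.

**Step 2: Fit the projected model.** Conditionally on the first half, the projected second half satisfies Assumption 3.1 in total dimension $12$. Apply Theorem 4.2 with failure probability $\varepsilon/2$, and add the projection error (9). This gives (5) with a larger $K$.

In dimension $12$, the set $\mathcal F$ has bounded size and the candidates form a compact set of dimension $51$. On this set, $\theta\mapsto\theta[F]$ is Lipschitz with a universal constant. A grid whose mesh is a small multiple of $t$ therefore contains a candidate within $t$ of the true projected parameters on every $F\in\mathcal F$. On the event (8), this candidate satisfies (3). Since $t\ge n^{-1/2}$, the grid has $n^{O(1)}$ points, and checking them all takes polynomial time. $\blacksquare$

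### A.4 Proof of Proposition 4.5

**Part (a).** Suppose two $n$-sample laws have Kullback–Leibler divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. If their parameters are at distance $a$ up to relabeling, then no estimator has error below $a/2$ with probability at least $3/4$ under both laws.

We compare the given model, which has $\delta=b^3/10$, with two perturbations. Take $n$ large enough that all three models satisfy (1), their gaps agree within a factor of two, and the identity is the best relabeling.

*Means.* Replace $\mu_1^{(1)}$ by $(b+a)e_1$, where $a=\sigma/\sqrt n$. Revealing the latent state can only increase the divergence, so the divergence is at most $n\pi_1a^2/(2\sigma^2)\le1/8$. The first bound in (2) must therefore be at least $a/2$ for one of the two models. This gives $C_1\gtrsim b^3/\sigma^2$.

*Weights.* Move mass $a$ from state 2 to state 1. Let $g_r$ be the density of $J$ in state $r$. The original mixture density is at least $g_2/5$, and $\|\mu_1-\mu_2\|^2=6b^2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we get at most

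$$
5a^2\int\frac{(g_1-g_2)^2}{g_2}=5a^2\big(e^{6b^2/\sigma^2}-1\big)
$$

per sample. Choose $a^{-2}=40n\,(e^{6b^2/\sigma^2}-1)$, so that the total divergence is at most $1/8$. The second bound in (2) must be at least $a/2$, which gives the lower bound on $C_2$.

With $b=1$, the lower bound on $C_1$ diverges as $\sigma\to0$, and the lower bound on $C_2$ diverges as $\sigma\to\infty$.

**Part (b).** The map $(X_1,X_2,X_3)\mapsto(-X_1,-X_2,X_3)$ leaves $\hat T$ unchanged on every sample. An estimator that sees only $\hat T$ therefore has the same output distribution in both models. Every mean of one model is at distance at least $2b$ from every mean of the other. So the two events "error below $b$" are disjoint, and one of them has probability at most $1/2$. $\blacksquare$
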